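# Approximation Thresholds for Hiding One Sensitive Itemset When Lossless Hiding Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Before sharing a transaction database, its owner may delete items so that sensitive itemsets drop below the support threshold $t$. Atallah, Bertino, Elmagarmid, Ibrahim and Verykios proved that minimizing the harm to other frequent itemsets is NP-hard when many itemsets are sensitive. They also proposed a heuristic that hides one itemset at a time.

This paper determines how well that single step can be done in polynomial time, assuming P ≠ NP. Suppose that the itemsets to be protected are listed and that some sanitization loses none of them. For every $t$, the largest fraction that can be guaranteed to stay frequent, over sensitive itemsets of all sizes, is exactly $\Pr[\mathrm{Poisson}(t)\ge t]$. If the sensitive itemset is a pair and protected supports may sink to $t-z\sqrt t$, the best fraction tends to $\Phi(\sqrt2\,z)$ as $t$ grows, where $\Phi$ is the standard normal distribution function. For a pair with no such allowance and unrestricted $t$, erasing one item from the whole database is an optimal approximation algorithm. Its ratio is $1/2$, or $2/3$ when all non-sensitive frequent itemsets are protected.

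## 1 Introduction

A database released for mining may reveal associations that its owner wants to keep private. Atallah et al. [2] formalized the task of removing them as *sanitization*. In their PROBLEM 3, items are deleted from individual transactions until every sensitive itemset has support below $t$, while as many "good" itemsets as possible keep support at least $t$. Their PROBLEM 1, which they regard as an unrealistic warm-up, only allows an item to be suppressed as a whole.

Their hardness proofs use many sensitive itemsets, and instances in which some loss is unavoidable. Their algorithm, however, is assembled from a building block that hides one itemset. It is therefore natural to ask how good any such building block can be in the most favorable case, where the itemset can be hidden with no loss at all.

We answer this question with matching algorithms and hardness results. In each statement the good itemsets are listed in the input, a lossless sanitization is assumed to exist, and optimality assumes P ≠ NP.

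1. **A sensitive itemset of any size.** For all integers $1\le q\le t$, a fraction $\Pr[\mathrm{Poi}(t)\ge q]$ of the good itemsets can be kept at support at least $q$, where $\mathrm{Poi}(t)$ is a Poisson variable of mean $t$. No larger constant can be guaranteed. For $q=t$ this fraction is $1-1/e$ at $t=1$ and $1-3/e^2\approx0.594$ at the threshold $t=2$ used in [2]. It tends to $1/2$ as $t$ grows.

2. **A sensitive itemset of fixed size $s$.** For fixed $z\ge0$ and $t\to\infty$, a fraction $\Phi\big(z\sqrt{s/(s-1)}\big)-o(1)$ can be kept at support at least $t-z\sqrt t$. For $s=2$ this is optimal for every $z$. For larger $s$ it is optimal whenever the limit is at least $1-1/(2s)$.

3. **A sensitive pair, with $q=t$.** As $t$ grows, the best guarantee tends to $1/2$, or to $2/3$ if every non-sensitive frequent itemset is good. Suppressing one item achieves both values, even when no lossless sanitization exists. In this case the freedom of PROBLEM 3 gives no better guarantee than the operation of PROBLEM 1.

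Section 2 discusses earlier work. Section 3 states the problem and proves the hardness results. Section 4 gives the algorithm and compares it with the heuristics of [2], and Section 5 lists what remains open.

## 2 Related Work

The work that followed [2] includes further heuristics [20], border-based methods [19] and exact integer programs [11]; see [15] for an overview. Menon and Sarkar [16] minimize the number of lost itemsets. They identify this as a very large instance of an NP-hard problem and treat it heuristically. Our linear program relaxes an integer program of the kind used in this literature. We know of no approximation threshold in it for instances that have a lossless solution.

The closest results concern covering. Feige [10] proved the threshold $1-1/e$ for maximum coverage, and Guruswami and Trevisan [13] studied satisfiable exact hitting problems. Barman, Fawzi, Ghoshal and Gürpınar [4] count each element up to $t$ times. They obtain the ratio $\frac1t\sum_{q=1}^t\Pr[\mathrm{Poi}(t)\ge q]$, which is tight under the Unique Games Conjecture. NP-hardness for such concave objectives is proved in [3]. Our objective is a step function, so the submodularity and convex-order arguments of [4] do not apply. The reduction in our Theorem 1 uses $t$ copies of Feige's partition gadget. What we add there is its encoding in one sensitive itemset of constant size.

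Hiding a pair resembles discrepancy minimization. Charikar, Newman and Nikolov [8] showed that discrepancy zero is hard to distinguish from discrepancy of square-root order. Bhattiprolu, Guruswami and Lee [6] studied coloring under low-discrepancy promises. Our Gaussian threshold needs the sharp constant in a mean-square gap, which Lemma 1 supplies. That lemma uses the long code [5], together with an idea from geometric inapproximability [12]: force a bounded function to be linear, then decode its large coefficients.

Our algorithm uses pivotal sampling [9, 18]. Brändén and Jonasson [7] established stability of the generating polynomials of such sampling schemes. We include a direct proof of the case that we need.

## 3 Large Itemsets and Lossless Sanitization

This section defines the problem and proves three hardness results, for increasingly restricted instances. All three start from LABEL COVER.

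### 3.1 The Problem

A database $D$ is a multiset of transactions, each a set of items. The support $\operatorname{supp}_D(X)$ is the number of transactions containing $X$. An itemset is *large* if its support is at least $t$.

**PROBLEM HIDE-ONE:** The input consists of $D$, an integer $t\ge1$, a large itemset $H$ of size $s\ge2$, and a nonempty list $A$ of distinct large itemsets, none containing $H$. A *sanitization* is a database $D'$, obtained by deleting items from transactions of $D$, with $\operatorname{supp}_{D'}(H)<t$. For a given $q\le t$, maximize
$$\operatorname{val}_q(D')=\frac{|\{X\in A:\operatorname{supp}_{D'}(X)\ge q\}|}{|A|}.$$

For $q=t$ this is PROBLEM 3 of [2] with one sensitive itemset, scored by the itemsets kept. An instance is *lossless* if some sanitization has $\operatorname{val}_t=1$. It is *complete* if $A$ lists all large itemsets not containing $H$, including the empty set. A transaction is *spared* if it still contains $H$ in $D'$.

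*Note:* When $q<t$, the owner may want $H$ to be invisible at threshold $q$ as well. The theorems and their proofs remain valid if the cap $t-1$ on the support of $H$ is replaced by any smaller nonnegative integer, including in the definition of "lossless". In particular, the lossless solutions in our reductions spare no transaction.

### 3.2 Exceeding the Poisson and Gaussian Bounds Is NP-Hard

Each theorem below separates lossless instances from instances in which every sanitization has value at most some $\rho$. Since the value of a sanitization is easy to compute, this rules out an algorithm that exceeds $\rho$ on all lossless instances.

**LABEL COVER:** We are given a biregular bipartite graph $(U,W,E)$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies $e=(u,w)$ if $\pi_e(\ell(u))=\ell(w)$. For every $\delta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges [1, 17, 10].

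**Theorem 1.** *For every $t\ge1$ and $\varepsilon>0$ there is an $s$ such that, for threshold $t$ and $|H|=s$, it is NP-hard to distinguish lossless instances from instances in which every sanitization satisfies*
$$\operatorname{val}_q\le\Pr[\mathrm{Poi}(t)\ge q]+\varepsilon\qquad(q=1,\dots,t).$$

*Proof.* Choose $k$ so that $\Pr[\mathrm{Bin}(kt,1/k)\ge q]\le\Pr[\mathrm{Poi}(t)\ge q]+\varepsilon/2$ for all $q\le t$. Then choose $C>kt$ and $\delta>0$ with
$$\frac{kt^2}{C}+\frac{(kt)^2}{C-1}+tk^2\delta\le\frac\varepsilon2.\tag{1}$$

Given a LABEL COVER instance, put $H=[C]\times\Sigma$ and call the elements of $[C]$ colors. A *test* $\tau$ consists of:

- for each $i\in[t]$, a vertex $w_i\in W$, a sequence of $k$ edges $e_{ij}=(u_{ij},w_i)$, and a map $\varphi_i:\Sigma\to[k]$;
- $kt+1$ distinct colors, denoted $c_0$ and $c_{ij}$.

There are polynomially many tests. For each $(u,c)\in U\times[C]$ create a transaction $T_{u,c}$ containing $H$. For each test create a new item $g_\tau$ and insert it into the $kt$ transactions $T_{u_{ij},c_{ij}}$. The list $A$ consists of the itemsets $X_\tau=\{g_\tau\}\cup(H\setminus R_\tau)$, where
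$$R_\tau=(\{c_0\}\times\Sigma)\ \cup\ \{(c_{ij},\sigma):\varphi_i(\pi_{e_{ij}}(\sigma))=j\}.$$
The itemsets $H$ and $X_\tau$ are large, and no $X_\tau$ contains $H$.

Suppose that $\ell$ satisfies every edge. Delete $(c,\ell(u))$ from each $T_{u,c}$. For every test and every $i$, the transaction with index $j=\varphi_i(\ell(w_i))$ loses only an item of $R_\tau$. Hence $X_\tau$ keeps support at least $t$.

Now suppose that no labeling satisfies more than a fraction $\delta$, and fix a sanitization. For each unspared $T_{u,c}$, choose one deleted item of $H$ and write it as $(\kappa(u,c),\ell_c(u))$. For spared transactions define this pair arbitrarily. Draw a uniform test and put $\lambda_{ij}=\pi_{e_{ij}}(\ell_{c_{ij}}(u_{ij}))$. Consider three events.

1. Some $T_{u_{ij},c_{ij}}$ is spared. Spared transactions have fewer than $t$ colors, so the probability is at most $kt^2/C$.
2. Some $\kappa(u_{ij},c_{ij})$ is a color of the test other than $c_{ij}$. Given $u_{ij}$ and $c_{ij}$, each other color is uniform among $C-1$ values. The probability is therefore at most $(kt)^2/(C-1)$.
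3. $\lambda_{ij}=\lambda_{ij'}$ for some $i$ and $j\ne j'$. Condition on $c_{ij}=c$ and $c_{ij'}=c'$. Label $U$ by $\ell_c$, and label each $w$ by $\pi_{e'}(\ell_{c'}(u'))$ for a random edge $e'=(u',w)$. The expected fraction of satisfied edges equals $\Pr[\lambda_{ij}=\lambda_{ij'}]$, which is thus at most $\delta$. The event has probability at most $tk^2\delta$.

None of these events depends on the maps $\varphi_i$. Fix the rest of the test so that none occurs. Then $T_{u_{ij},c_{ij}}$ can support $X_\tau$ only if its chosen deleted item lies in $R_\tau$. This forces $\kappa(u_{ij},c_{ij})=c_{ij}$ and $\varphi_i(\lambda_{ij})=j$. The $kt$ conditions $\varphi_i(\lambda_{ij})=j$ are independent, and each has probability $1/k$. So the support of $X_\tau$ is at most a $\mathrm{Bin}(kt,1/k)$ variable, and (1) completes the proof. □

That reduction needs a long sensitive itemset. When $s$ is fixed, a transaction has only $s$ useful choices, and we need a different gadget.

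A *block system* with parameters $s,m$ consists of a set $V$ of variables and a list of blocks. Each variable is either *free* or *fixed* to a color in $\mathbb Z_s$, and at least one is free. A block is a sequence of $sm$ variables, with repetitions allowed. We require that, for every color $i$, each block has at least $m$ entries that are free or fixed to $i$.

**Lemma 1.** *For every $s\ge2$ and $\xi>0$ there is an $m$ for which the following two kinds of block system are NP-hard to distinguish.*

*YES: The free variables can be colored so that each block has exactly $m$ entries of each color.*

*NO: Let $i$ be any color, and let $f:V\to[0,1]$ be any function that is 1 on the variables fixed to $i$ and 0 on the other fixed variables. Choose a uniform block, and for each entry $x$ toss an independent coin with success probability $f(x)$. Then the number $N$ of successes satisfies*
$$\mathbb E(N-m)^2\ge m(1-1/s-\xi).$$

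Independent uniform colors would give the mean square $m(1-1/s)$, so the constant matches that of a random coloring.

*Proof.* Take LABEL COVER with $s\sqrt{3\delta}\le\xi$. The variables are the pairs $(v,\varphi)$ with $v\in U\cup W$ and $\varphi:\Sigma\to\mathbb Z_s$. If $\varphi$ is the constant $j$, the variable is fixed to $j$. All other variables are free. Write $(v,\varphi)^-$ for the sequence $(v,\varphi+1),\dots,(v,\varphi+s-1)$.

A random *equation* of the edge $e=(u,w)$ is a sequence of $2s$ variables, generated in one of two equally likely ways.

- (a) Choose uniform $\varphi,\varphi'$ and a uniform $R\subseteq\Sigma$. Exchange the values of $\varphi$ and $\varphi'$ on $R$ to get $\chi,\chi'$. Output $(u,\varphi),(u,\varphi'),(u,\chi)^-,(u,\chi')^-$.
- (b) Choose a uniform $\psi$. Output two copies of $(w,\psi),(u,\psi\circ\pi_e)^-$.

A block is a random equation of a uniform edge, repeated $m/2$ times. The even constant $m$ is chosen below. This distribution is uniform on a list of polynomial length, with repetitions.

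If $\ell$ satisfies $e$, color $(v,\varphi)$ by $\varphi(\ell(v))$. This respects the fixed colors, and every equation of $e$ then contains each color twice. A satisfiable instance therefore gives a YES system. Any single edge can be satisfied, so the requirement on blocks holds for every instance.

Suppose now that no labeling satisfies more than a fraction $\delta$. Fix $i$ and $f$, and put $F=f-1/s$. Let $\varphi_\sigma$ equal $i$ at $\sigma$ and $i+1$ elsewhere, and define
$$p_v(\sigma)=\frac{f(v,\varphi_\sigma)}{\max\{1,\sum_{\sigma'}f(v,\varphi_{\sigma'})\}}.$$
For a random equation $Q$ of $e$ and a uniform entry $x$ of $Q$, put
$$\alpha_e=\mathbb E\Big(\sum_{x'\in Q}F(x')\Big)^2,\qquad \beta_e=\mathbb E\,F(x)^2,\qquad \nu_e=\sum_\sigma p_u(\sigma)\,p_w(\pi_e(\sigma)).$$
Let $\alpha,\beta,\nu$ be their averages over the edges. Labeling each $v$ independently according to $p_v$, with any remaining probability assigned arbitrarily, shows that $\nu\le\delta$.

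We claim that $\alpha_e=0$ implies $\beta_e\le\nu_e$. If $\alpha_e=0$, then $F$ sums to zero on every equation of $e$. Taking $\varphi=\varphi'$ in (a) shows that $F$ sums to $-F(u,\varphi)$ on $(u,\varphi)^-$. The equations therefore say
$$f(u,\varphi)+f(u,\varphi')=f(u,\chi)+f(u,\chi'),\qquad f(w,\psi)=f(u,\psi\circ\pi_e).$$
Apply the first identity repeatedly with $\varphi'$ equal to the constant $i+1$, where $f$ vanishes. This gives
$$f(u,\varphi)=\sum_\sigma h_\sigma(\varphi(\sigma)),$$
where $h_\sigma(j)\ge0$ is the value of $f(u,\cdot)$ on the function equal to $j$ at $\sigma$ and to $i+1$ elsewhere.

Each constant $j\ne i$ has $f=0$, so $h_\sigma(j)=0$. The constant $i$ has $f=1$, so $\sum_\sigma h_\sigma(i)=1$. Thus $p_u$ is a probability distribution and
$$f(u,\varphi)=\sum_{\sigma:\ \varphi(\sigma)=i}p_u(\sigma).$$
By the second identity the same formula holds for $w$, and $p_w$ is the image of $p_u$ under $\pi_e$. Hence $\|p_u\|_2^2\le\|p_w\|_2^2=\nu_e$.

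For uniform $\varphi$ and $v\in\{u,w\}$ we have $\mathbb E\,F(v,\varphi)^2=\frac1s(1-\frac1s)\|p_v\|_2^2\le\nu_e$. At each position of an equation of either type, the value of $F$ has one of these two distributions. This proves the claim.

The quantities $\alpha_e,\beta_e,\nu_e$ are continuous functions of the values of $f$ on the free variables of $u$ and $w$. On the compact set where $\beta_e\ge\nu_e+\delta$, the claim shows that $\alpha_e$ is bounded away from zero. There are finitely many choices of $(\pi_e,i)$, and $\beta_e\le1$. So there is a constant $K=K(s,\Sigma,\delta)>0$ such that $\beta_e\le\nu_e+\delta+K\alpha_e$ always holds. Averaging gives $\beta\le2\delta+K\alpha$.

Choose an even $m\ge4K/\delta$. Conditioning on the block gives
$$\mathbb E(N-m)^2=\frac{m^2}{4}\,\alpha+sm\,\mathbb E\big[f(x)(1-f(x))\big].$$
If $\alpha\ge\delta/K$, the first term is at least $m$. Otherwise $\beta\le3\delta$. Since $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$, the second term is then at least $m(1-1/s)-sm\sqrt{3\delta}$. □

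**Theorem 2.** *Fix $s\ge2$ and $z\ge0$, and put $\theta=z\sqrt{s/(s-1)}$. Assume that $s=2$ or $\Phi(\theta)\ge1-1/(2s)$. For every $\varepsilon>0$ and every sufficiently large fixed $t$, it is NP-hard to distinguish lossless instances with $|H|=s$ from those in which every sanitization has $\operatorname{val}_{t-z\sqrt t}\le\Phi(\theta)+\varepsilon$.*

*Proof.* Choose $\xi>0$ so that $v=1-1/s-2\xi$ is positive and $\Phi(z/\sqrt v)\le\Phi(\theta)+\varepsilon/2$. Take a block system from Lemma 1. Put $H=\mathbb Z_s$, $r=\lfloor t/m\rfloor$ and $d=t-rm$, and fix an integer $L\ge t^3$.

For each variable $x$ create transactions $T_{x,1},\dots,T_{x,L}$. Initially they equal $H$ if $x$ is free, and $H\setminus\{i\}$ if $x$ is fixed to $i$.

A test $\tau$ is a sequence of $r$ blocks, together with distinct indices in $[L]$ for its $rsm$ entries. An entry $x$ with index $l$ *selects* $T_{x,l}$. Insert a new item $g_\tau$ into the selected transactions. The list $A$ consists of all itemsets
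$$X_{\tau,i}=\{g_\tau\}\cup(H\setminus\{i\}).$$
For each of them add $d$ further transactions equal to it. All these itemsets are large by the requirement on blocks. The itemset $H$ is large because some variable is free.

In the YES case, delete the color of $x$ from every $T_{x,l}$ with $x$ free. Then $H$ has support zero, and every $X_{\tau,i}$ has support $rm+d=t$.

In the NO case, fix a sanitization. Color each unspared $T_{x,l}$ by an item of $H$ that it lacks, using the prescribed color if $x$ is fixed. Color spared transactions arbitrarily. Let $N_i$ count the transactions of color $i$ selected by a uniform test. Unless the test selects a spared transaction, the support of $X_{\tau,i}$ is at most $N_i+d$.

A spared transaction is selected with probability at most $st^2/L$. Replacing the distinct indices by independent ones changes any probability by at most $(st)^2/L$. With independent indices, therefore,
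$$\operatorname{val}_{t-z\sqrt t}\le\frac1s\sum_iP_i+o(1),\qquad P_i=\Pr\big[N_i-rm\ge-z\sqrt t\,\big].$$
Here and below, $o(1)$ refers to $t\to\infty$ and is uniform over block systems and sanitizations.

Now $N_i-rm$ is a sum of $r$ independent copies of $Y_i$, the number of selections of color $i$ in one block minus $m$. We have $|Y_i|\le sm$ and $\sum_iY_i=0$. Apply Lemma 1 with $f(x)$ equal to the fraction of the transactions $T_{x,l}$ that have color $i$. This gives $\mathbb EY_i^2\ge m(1-1/s-\xi)$. Put $b_i=\mathbb EY_i$.

Suppose first that some $b_i\le-\sqrt\xi/s$. Then $P_i=o(1)$ by Chebyshev's inequality. So the average of the $P_i$ is at most $1-1/s+o(1)\le\Phi(\theta)+o(1)$.

Otherwise all $|b_i|\le\sqrt\xi$, because the $b_i$ sum to zero. Hence $\operatorname{Var}Y_i\ge mv$, and the Berry–Esseen theorem gives $P_i=\Phi(c_i/\sigma_i)+o(1)$, where
$$c_i=z\sqrt t+rb_i,\qquad \sigma_i=\sqrt{r\operatorname{Var}Y_i}\ \ge\ \sigma:=\sqrt{rmv}.$$
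The $c_i$ have average $z\sqrt t$. We bound the average of the $\Phi(c_i/\sigma_i)$ in three cases.

- If all $c_i\ge0$, it is at most $\Phi(z\sqrt t/\sigma)$, by concavity of $\Phi$ on $[0,\infty)$.
- If some $c_i<0$ and $s>2$, it is at most $1-1/(2s)\le\Phi(\theta)$.
- If $s=2$, then $\sigma_0=\sigma_1$. For $a\ge0$ and real $b$, the quantity $\Phi(a+b)+\Phi(a-b)-1$ is the Gaussian measure of $[b-a,b+a]$, which is largest at $b=0$. So the average is again at most $\Phi(z\sqrt t/\sigma)$.

Since $z\sqrt t/\sigma\to z/\sqrt v$, the theorem follows. □

So far the reduction has chosen which itemsets are good. We next let every non-sensitive large itemset be good.

**Theorem 3.** *Fix $z\ge0$, $\varepsilon>0$ and a sufficiently large $t$. Among complete instances with $|H|=2$, consider distinguishing the lossless ones from those in which every sanitization has*
$$\operatorname{val}_{t-z\sqrt t}\le\frac{1+2\Phi(\sqrt2\,z)}3+\varepsilon.$$
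*This is NP-hard for $z=0$, and NP-hard under bounded-error randomized reductions for $z>0$.*

*Proof.* Use the preceding construction with $s=2$. Suppose that it has $n$ tests and that no two of them select $t$ common transactions. The large itemsets not containing $H$ are then $\emptyset,\{0\},\{1\}$ and, for each test, $\{g_\tau\},\{g_\tau,0\},\{g_\tau,1\}$.

Each of these is a subset of some $X_{\tau,i}$, so a lossless instance stays lossless when $A$ is completed. A value $\rho$ on the $X_{\tau,i}$ becomes at most $(1+2\rho)/3+1/n$. It remains to make the overlaps small. In both cases below $n\ge L$.

For $z=0$, take $r=\lfloor(t-1)/(2m)\rfloor$ and $d=t-rm$. A test now selects fewer than $t$ transactions. The analysis of Theorem 2 is unchanged, since at $z=0$ it needs only $r\to\infty$.

For $z>0$, keep $r$ as before and assume $\varepsilon\le1$. Apply Theorem 2 with error $\varepsilon/2$, taking $L=c|V|^2$ for a large constant $c$. Use only $n=\lceil4|V|L/\varepsilon^2\rceil$ independent uniform tests.

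The analysis bounded the probability, over $\tau$ and $i$, that $\tau$ selects a spared transaction or $N_i+d\ge t-z\sqrt t$. This event depends only on which $T_{x,l}$ are spared and on the colors of the others. There are at most $3^{|V|L}$ such patterns. For each pattern, the Chernoff–Hoeffding bound shows that the sampled frequency exceeds its expectation by $\varepsilon/2$ with probability at most $e^{-2|V|L}$. A union bound covers all patterns.

Finally, two tests share three indices with probability $O(L^{-3})$. So some two sampled tests share three transactions with probability $O(n^2/L^3)=O(1/c)$. For $t\ge3$ and large $c$, the reduction succeeds with probability at least $2/3$. □

## 4 Rounding Approach

This section gives algorithms that match the three theorems. We begin with a linear program and a sampling procedure, then analyze the algorithm, and finally compare it with earlier heuristics.

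### 4.1 Preliminary Definitions

Let $D_H$ consist of the transactions that contain $H$.

**Definition 4.1 (Fractional sanitization.)** A fractional sanitization consists of nonnegative numbers $y_T$ and $x_{T,h}$, for $T\in D_H$ and $h\in H$, such that
$$y_T+\sum_hx_{T,h}=1,\qquad\sum_{T\in D_H}y_T=t-1,\qquad\sum_{T\supseteq X}p_T(X)\ge t\quad(X\in A).$$
Here $p_T(X)=y_T+\sum_{h\in H\setminus X}x_{T,h}$ for $T\in D_H$, and $p_T(X)=1$ for other transactions.

Every lossless instance has a fractional sanitization. Indeed, take a lossless sanitization and restore deleted items until exactly $t-1$ transactions are spared and the only deletions are one item of $H$ from each other member of $D_H$. Let $y_T$ indicate that $T$ is spared, and let $x_{T,h}$ indicate that $T$ loses $h$.

**Definition 4.2 (Pivotal sampling [9, 18].)** Let $y$ be a vector with entries in $[0,1]$ and an integer sum. While $y$ has fractional entries, take the first two, $y_i$ and $y_j$, and put $a=y_i+y_j$.

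- If $a\le1$, replace them by $(a,0)$ with probability $\lambda=y_i/a$, and by $(0,a)$ otherwise.
- If $a>1$, replace them by $(1,a-1)$ with probability $\lambda=(1-y_j)/(2-a)$, and by $(a-1,1)$ otherwise.

The sample $S$ is the set of coordinates that end at 1.

Each step preserves the sum of the entries and the expectation of every entry. Hence $|S|=\sum_iy_i$ and $\Pr[i\in S]=y_i$.

### 4.2 The Sanitization Algorithm

The algorithm in Figure 1 has a noise parameter $\eta\in[0,1]$. It always leaves $H$ with support exactly $t-1$.

```
1.  find a fractional sanitization (x, y) by linear programming
2.  draw S from y by pivotal sampling
3.  for each T in D_H outside S, independently:
3a.   with probability 1 - eta, delete one item h of H,
        chosen with probability x[T,h] / (1 - y[T])
3b.   otherwise, delete a uniformly random item of H
```

**Figure 1. The rounding algorithm**

Step 2 makes the transactions dependent. Nevertheless, each support is distributed as a sum of independent trials.

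**Lemma 2.** *Let $X\in A$ and $n=\operatorname{supp}_D(X)$. The final support $Z$ of $X$ is distributed as a sum of at most $n$ independent Bernoulli variables. Its mean $\mu$ and its variance satisfy*
$$\mu\ge(1-\eta)t+\eta n/s,\qquad\operatorname{Var}Z\le\mu-\mu^2/n.$$

*Proof.* Let $\Omega$ be the open upper half-plane together with the positive real axis. Both $\Omega$ and $\{1/\omega:\omega\in\Omega\}$ are convex and omit zero. We show by induction on the length of $y$ that
$$G_y(\omega)=\mathbb E\prod_{i\in S}\omega_i$$
is nonzero whenever all $\omega_i\in\Omega$.

If $y$ is integral, $G_y$ is a monomial. Otherwise merge its first two fractional entries $i,j$ into one entry, of value $a$ or $a-1$ according to the case of Definition 4.2. After its first step, the procedure runs as it does on this shorter vector, with $i$ or $j$ in the role of the merged entry. Let $G^*$ be the polynomial of the shorter vector, viewed as an affine function of the merged variable.

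If $a\le1$, then $G_y=G^*(\lambda\omega_i+(1-\lambda)\omega_j)$. If $a>1$, then
$$G_y=\lambda\omega_iG^*(\omega_j)+(1-\lambda)\omega_jG^*(\omega_i)=\big(\lambda\omega_i+(1-\lambda)\omega_j\big)\,G^*(\omega_*),$$
where $1/\omega_*=\lambda/\omega_j+(1-\lambda)/\omega_i$. By convexity and induction, both expressions are nonzero.

For $T\in D_H$ containing $X$, let $r_T$ be the probability that step 3, if applied to $T$, deletes an item outside $X$. Put $r_T=0$ if $y_T=1$. Let $n'$ count the transactions outside $D_H$ that contain $X$. Then
$$\mathbb E\,\zeta^Z=\zeta^{n'}\,G_y(\omega)\prod_{T\in D_H,\ T\supseteq X}(1-r_T+r_T\zeta),$$
where $1/\omega_T=r_T+(1-r_T)/\zeta$ if $T\supseteq X$, and $\omega_T=1$ otherwise.

If $\operatorname{Im}\zeta>0$, all $\omega_T$ lie in $\Omega$, so the right side is nonzero. The polynomial $\mathbb E\,\zeta^Z$ has nonnegative coefficients, so all its roots are real and nonpositive. It has degree at most $n$ and value 1 at $\zeta=1$. It is therefore a product of at most $n$ factors $1-b_j+b_j\zeta$ with $b_j\in[0,1]$.

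This is the asserted representation. The Cauchy–Schwarz inequality gives $\operatorname{Var}Z=\mu-\sum_jb_j^2\le\mu-\mu^2/n$.

Finally, $H\setminus X$ is nonempty. So each $T\supseteq X$ still contains $X$ with probability at least $(1-\eta)p_T(X)+\eta/s$. Summing over $T$ bounds $\mu$. □

**Theorem 4.** *On lossless instances, sanitizations with the following values can be found in deterministic polynomial time.*

*(a) For any $s$ and any given integers $1\le q\le t$: $\ \operatorname{val}_q\ge\Pr[\mathrm{Poi}(t)\ge q]$.*

*(b) For fixed $s$ and $z\ge0$, with $\theta=z\sqrt{s/(s-1)}$: $\ \operatorname{val}_{t-z\sqrt t}\ge\Phi(\theta)-o(1)$ as $t\to\infty$, uniformly over instances.*

*(c) On complete instances with $s=2$, either bound $\rho$ improves to $(1+2\rho)/3$.*

*Proof.* We first bound the probability that an individual $X\in A$ keeps the required support.

For (a), take $\eta=0$. We use Hoeffding's comparison theorem [14, Theorem 4]: if $Z$ is a sum of $M$ independent Bernoulli variables with mean $\mu$, and $c$ is an integer with $0\le c\le\mu-1$, then
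$$\Pr[Z\le c]\le\Pr[\mathrm{Bin}(M,\mu/M)\le c].$$
By Lemma 2 it applies with $c=q-1$. Adding variables that are identically zero lets $M$ tend to infinity. Hence
$$\Pr[Z\ge q]\ge\Pr[\mathrm{Poi}(\mu)\ge q]\ge\Pr[\mathrm{Poi}(t)\ge q].$$

For (b), the case $z=0$ follows from (a) and the central limit theorem. Let $z>0$, put $\gamma=z/(2(s-1))$, and choose rational $\eta$ with $\eta\sqrt t\to\gamma$. If the bound failed, it would fail by a fixed amount along a sequence of instances and itemsets with $t\to\infty$. Pass to a subsequence on which the limits
$$u=\lim\frac{\mu-t}{\sqrt t},\qquad k=\lim\frac nt,\qquad w=\lim\frac{\operatorname{Var}Z}t$$
exist, allowing $+\infty$. We have $k\ge1$, and Lemma 2 gives $u\ge\gamma(k/s-1)$. In particular, $z+u\ge z/2>0$.

If $u=\infty$, Chebyshev's inequality and $\operatorname{Var}Z\le\mu$ give $\Pr[Z\ge t-z\sqrt t\,]\to1$. The same conclusion holds if $w=0$.

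In the remaining case $k$ is finite, $\mu/t\to1$, and $0<w\le1-1/k$. By Lemma 2 and the central limit theorem, the probability tends to $\Phi((z+u)/\sqrt w)$. The function $k\mapsto\theta\sqrt{1-1/k}$ is concave on $[1,\infty)$, and its tangent at $k=s$ is $z+\gamma(k/s-1)$. Therefore
$$z+u\ \ge\ z+\gamma(k/s-1)\ \ge\ \theta\sqrt{1-1/k}\ \ge\ \theta\sqrt w.$$
The limit is at least $\Phi(\theta)$ in every case, which is a contradiction.

For (c), the map $X\mapsto X\setminus H$ sends $A$ into itself and is at most three-to-one. So at least a third of $A$ is disjoint from $H$, and the supports of these itemsets never change.

It remains to remove the randomness. After any initial sequence of choices, the rest of the algorithm has the same form, with updated $y$ and $r_T$. The identities in Lemma 2 evaluate the conditional polynomial $\mathbb E\,\zeta^Z$ at $\zeta=1,\dots,n+1$ in polynomial time. Interpolation gives the conditional distribution of each support, and hence the conditional expectation of the value. Make each choice so that this expectation does not decrease. □

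Part (a) is tight by Theorem 1. Part (b) is tight in the range of Theorem 2. The Gaussian bound in part (c) is tight by Theorem 3, which for $z>0$ assumes NP ⊄ BPP.

*Note:* Part (a) tolerates a small unavoidable loss. Suppose that the best sanitization loses a fraction $\delta$ of $A$. Subtract a deficit $d_X\ge0$ from the right side of each support constraint, and minimize $\sum_Xd_X$. The minimum is at most $\delta t|A|$. If $d_X\le1$, adding one independent trial of probability $d_X$ to $Z$ restores a mean of at least $t$. Hence $\Pr[Z\ge q]\ge\Pr[\mathrm{Poi}(t)\ge q]-d_X$, and this is trivial if $d_X>1$. The guarantee thus falls by at most $\delta t$.

### 4.3 Comparison Results

For a pair and $q=t$, the limiting guarantees are already reached by the operation of PROBLEM 1.

**Proposition 1.** *Let $H=\{a,b\}$. On every instance, lossless or not, erasing the better of $a$ and $b$ from all transactions gives $\operatorname{val}_t\ge1/2$. On complete instances it gives $\operatorname{val}_t\ge2/3$. Unless P = NP, in neither case does a polynomial-time algorithm achieve a larger constant approximation ratio for all $t$.*

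*Proof.* Let $n_a,n_b,n_0$ count the members of $A$ containing $a$, containing $b$, and containing neither. These numbers sum to $|A|$, and erasure loses $\min(n_a,n_b)$ members. On complete instances $n_a,n_b\le n_0$. Optimality follows from Theorems 2 and 3 with $z=0$. □

The two heuristics of [2] fall short of both bounds, even on lossless instances. To hide $\{a,b\}$, the greedy heuristic repeatedly deletes whichever item has the larger support. The Cyclic heuristic deletes $a$ and $b$ alternately from successive transactions.

Fix $t\ge2$ and $n>t$, and take the following database:

- $T_i=\{a,b,g_i\}$ for $i=1,\dots,n$;
- $t-1$ copies of $\{e_i,g_i\}$ for each $i$;
- $n+t+1$ copies of $\{a\}$ and $t$ copies of $\{b\}$.

Against the greedy heuristic let every $e_i$ be $a$. Against the Cyclic heuristic let the $e_i$ alternate between $a$ and $b$. In each case the heuristic deletes $e_i$ from $n-t+1$ of the transactions $T_i$, and the corresponding itemsets $\{e_i,g_i\}$ become small.

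The complete list has $2n+3$ members, so the value tends to $1/2$ as $n$ grows. If only the pairs $\{e_i,g_i\}$ are good, it tends to 0. Yet deleting the other item of $H$ from each $T_i$ loses nothing. The algorithm of Figure 1 with $\eta=0$ also loses nothing, because Definition 4.1 forces $x_{T_i,e_i}=0$.

## 5 Concluding Remarks

For lossless instances, the results above settle the best guarantee at every threshold when the sensitive itemset may be long. They settle it asymptotically when that itemset is a pair. Three questions remain.

The first concerns $s\ge3$ with a small positive allowance $z$, where Theorem 2 does not apply and Theorem 4(b) need not be optimal. The second is the threshold for complete instances with $s\ge3$, since the reduction in Theorem 1 relies on choosing $A$. The third is whether comparable thresholds hold when rules are hidden by lowering their confidence.
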